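# Integrality Gaps and Competitive Ratios for Online Covering with Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper classifies online monotone covering problems by their *language*: the set of closed, upward-closed constraints, each on at most $\Delta$ variables, that the adversary may impose on variables of its choice. For every language, with linear costs, the best randomized competitive ratio against an oblivious adversary is at least the integrality gap of the basic LP relaxation, and at most $(1+o(1))\ln\Delta$ times that gap. The best deterministic ratio is tied in the same way to the non-convexity of the constraints. The lower bounds are unconditional, and the logarithmic factor is asymptotically tight.

In two settings the classification is exact. If the cost may be any continuous, non-decreasing submodular function that is unbounded in each variable, both ratios equal the *width* of the language. With linear costs and constraints whose convex hulls have 0/1 vertices, the randomized ratio is given by a variational formula. If, in addition, all variables are of one sort, randomization does not help, and we give a necessary and sufficient condition for beating the ratio $\Delta$. In these settings this answers a question of Koufogiannakis and Young.

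## 1 Introduction

A theory of approximation should predict, from the form of a problem's constraints, how well the problem can be solved. Offline, such predictions exist: under the Unique Games Conjecture, the integrality gap of one generic relaxation is the approximation threshold for whole classes of problems [16, 11]. Is there a comparable principle for online covering?

Koufogiannakis and Young [10] showed that a greedy algorithm is $\Delta$-competitive for arbitrary monotone constraints on at most $\Delta$ variables, even with submodular cost. They asked for a classification of the cases in which randomized online algorithms can do better. We address this question for all problems that are specified by the types of their constraints. The answer is exact for submodular costs and for a broad class of problems with linear costs. For all other languages with linear costs, it is accurate to a logarithmic factor.

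Earlier work treats particular constraints (see Fig. 1). Fractional covering has logarithmic ratio [1, 2], and in fact ratio $O(\log\Delta)$ [6]. For integral set cover, the strong lower bounds against randomized algorithms long required a complexity assumption [9]. In 2026, Doron-Arad and Naor [4] proved an unconditional bound of $\Omega(\sqrt m)$ for $m$ sets, and Levin [12] proved $\tilde\Omega(\log m\log n)$ for $n$ elements. Hoppenworth et al. [7] gave a lower bound for submodular-cost covering in terms of instance size. For $\Delta=2$, the ratio 2 is optimal for fractional vertex cover [19] and for integral vertex cover, the latter even under vertex arrivals [14].

| constraints | cost | competitive ratio | where |
|---|---|---|---|
| arbitrary | submodular | at most $\Delta$ | [10] |
| linear, fractional | linear | $\Theta(\log\Delta)$ | [2, 6] |
| set cover | linear | randomized $\Omega(\sqrt\Delta)$ | from [4] |
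| vertex cover | linear | exactly 2 | [19, 14] |
| every language | linear | randomized: between $\gamma$ and $\Lambda\gamma$ | §2, §3 |
| every language | linear | deterministic: between $\kappa$ and $\Lambda\kappa$ | §2, §3 |
| 0/1 hulls | linear | exact randomized ratio | §4 |
| 0/1 hulls, one sort | linear | criterion for beating $\Delta$ | §5 |
| every language | submodular | exactly the width | §6 |

**Fig. 1.** Bounds for online covering. Here $\gamma$ is the integrality gap, $\kappa$ is the non-convexity, and $\Lambda\sim\ln\Delta$.

A *constraint* of arity $k$ is a non-empty, closed, upward-closed set $S\subset\mathbb R_+^k$ with $\mathbf 0\notin S$. It need not be convex, so it can express integrality, as in $\lfloor x_1\rfloor+\lfloor x_2\rfloor\ge1$. A **language** $\Gamma$ is a non-empty, possibly infinite set of constraints of arity at most $\Delta$, where $\Delta\ge2$. Each position of each constraint has a *sort*, drawn from a finite set. Sorts distinguish, for example, the two sides of a bipartite graph. Most standard problems need only one sort.

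An instance has finitely many variables $x_j$, each with a sort and a weight $w_j>0$ known in advance. *Requests* arrive one at a time. Each applies some $S\in\Gamma$ to distinct variables of the appropriate sorts. The algorithm starts at $x=\mathbf 0$ and must satisfy each request on arrival by raising variables. Except in Section 6, the cost is $w\cdot x$. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathsf{opt}$ on every fixed instance. Write $\mathsf{det}(\Gamma)$ and $\mathsf{rand}(\Gamma)$ for the infimum of $\rho$ over deterministic and randomized algorithms, with no limit on computation.

Two offline parameters govern these ratios. Distributions $\mu_1,\dots,\mu_k$ on $\mathbb R_+$ *fit* $S$ if they are the marginals of a distribution on $S$. The *basic LP* assigns a finitely supported distribution $\mu_j$ to each variable, so that the distributions fit every request, and minimizes $\sum_j w_j\,\mathsf{mean}(\mu_j)$.

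- The **integrality gap** $\gamma(\Gamma)$ is the least $\gamma$ such that $\mathsf{opt}$ is at most $\gamma$ times the LP value on every instance.
- The **non-convexity** $\kappa(\Gamma)$ is the least $\kappa$ such that $\kappa\cdot\mathrm{conv}(S)\subseteq S$ for every $S\in\Gamma$.

Scaling the means shows that $\gamma\le\kappa$. Markov's inequality and a union bound show that $\kappa\le\Delta$. With $H_M$ the $M$th harmonic number, put
$$\Lambda=\min_{M\ge1}\,(1+\Delta/M)H_M .$$
Taking $M=\lceil\Delta\ln\Delta\rceil$ gives $\Lambda\le\ln\Delta+\ln\ln\Delta+O(1)$.

Sections 2 and 3 prove the main result: for every language,
$$\gamma\le\mathsf{rand}(\Gamma)\le\Lambda\gamma\qquad\text{and}\qquad\kappa\le\mathsf{det}(\Gamma)\le\Lambda\kappa. \tag{1}$$
Thus every integrality gap for a language is an online lower bound, and every offline guarantee relative to the basic LP has an online counterpart. The advantage of randomization is $\kappa/\gamma$, up to a factor $\Lambda$, and it can be as large as $\Omega(\Delta)$.

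Section 4 finds $\mathsf{rand}(\Gamma)$ exactly for constraints with *0/1 hulls*. These include all constraints on 0/1 variables, their convex relaxations, and everything in between. With one sort, both ratios equal
$$\min_g\ \Big[\,g(1)+\int_0^1\frac{g(p)}{p^2}\,dp\,\Big],$$
where $g$ ranges over the non-decreasing functions that round the relaxed constraints coordinate by coordinate. The version with several sorts shows that vertex cover in $\Delta$-uniform hypergraphs has randomized ratio exactly $\Delta$, even if the hypergraph is $\Delta$-partite with known parts.

Section 5 determines which one-sorted languages with 0/1 hulls have ratio below $\Delta$. For example, for $r\ge1$, fractional set cover with the concave cost $\sum_j w_jy_j^{1/r}$ has ratio below $\Delta$ if and only if $r<\Delta-1$.

Section 6 turns to submodular cost (continuous, non-decreasing, and unbounded in each variable). For every language, both ratios equal the least $k$ such that each constraint is an intersection of constraints on at most $k$ variables.

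Section 7 relates the proofs to earlier techniques.

**Limits of the classification.** For linear costs and general languages, (1) leaves a factor $\Lambda$, so it does not always decide whether the ratio is strictly below $\Delta$. Also, a language lets the adversary place its constraints anywhere. Problems such as paging restrict the pattern of requests, and randomization can exploit that [5]. Our upper bounds survive such restrictions, but our lower bounds need not.

## 2 A Greedy Algorithm for Every Language (Alg. 1)

The algorithm keeps $M$ counters $q_j=(q_{j1},\dots,q_{jM})$ for each variable, where $M$ attains the minimum defining $\Lambda$. Let $\mathsf{unif}(q_j)$ be the distribution of a uniformly random entry of $q_j$. These distributions will form a solution of the basic LP, which the algorithm rounds by a non-decreasing function $\varphi_\sigma$ for each sort $\sigma$.

> **greedy algorithm with counters** (alg. 1)
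>
> 1. Set all counters to 0. Fix the rounding functions $\varphi_\sigma$.
> 2. Given a request $S$, say on variables $1,\dots,k$, choose $y\ge(q_1,\dots,q_k)$ to minimize
> $$\sup_{z\in S}\ \sum_{i=1}^k\sum_{s=1}^M\frac{w_i}{M}\Big[\,y_{is}-q_{is}-\frac{M+\Delta}{s}\big(\min(z_i,y_{is})-\min(z_i,q_{is})\big)\Big].$$
> 3. For $i=1,\dots,k$, let $q_i\leftarrow y_i$ and $x_i\leftarrow\varphi_\sigma(q_i)$, where $\sigma$ is the sort of $i$.

**Theorem 1.** *For every language, Alg. 1 is $\Lambda\kappa$-competitive with $\varphi_\sigma(q)=\kappa\cdot\mathsf{mean}(q)$, and $\Lambda\gamma$-competitive with suitable random functions $\varphi_\sigma$.*

As in [10], the analysis charges each purchase to the part of the optimal solution that it covers. Here counter $s$ is reimbursed at its own rate $(M+\Delta)/s$, and Line 2 minimizes the worst-case unreimbursed cost. We analyze this step in a form that Section 4 will reuse.

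**Lemma 1.** *Let $Z$ be a compact metric space. For each $e$ in a finite set, let $q_e\ge0$ and $v_e>0$, and let $\lambda_e(a,z)\ge0$ be non-increasing in $a>0$. Suppose that*
$$F(y,z)=\sum_e v_e\int_{q_e}^{y_e}\big(1-\lambda_e(a,z)\big)\,da$$
*is finite and continuous for $y\ge q$ and $z\in Z$, and that some $z^0\in Z$ has $\int_0^\infty\lambda_e(a,z^0)\,da<\infty$ for all $e$. Then $\max_z F(y,z)$ has a minimizer $y\ge q$. For every minimizer:*

*(a) $F(y,z)\le0$ for all $z\in Z$;*

*(b) some distribution $\pi$ on $Z$ satisfies $E_\pi[\lambda_e(a,z)]\le1$ for all $e$ and all $a>y_e$.*

*Proof.* The function $G(y)=\max_zF(y,z)$ is continuous and $G(q)=0$. It tends to infinity with $y$, because $F(y,z^0)$ does. This gives a minimizer $y$ and proves (a).

On the box $\prod_e[q_e,y_e+1]$, the function $E_\pi F(\cdot,z)$ is convex, and it is affine and weakly continuous in $\pi$. By the minimax theorem [18], there is a $\pi$ for which its minimum over the box is $G(y)$. Since $E_\pi F(y,z)\le G(y)$, that minimum is attained at $y$. If $E_\pi[\lambda_e(a,z)]>1$ for some $a>y_e$, then the same holds throughout $(y_e,a]$. Raising $y_e$ slightly would then decrease $E_\pi F$, a contradiction. □

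**Lemma 2.** *In Alg. 1, the distributions $\mathsf{unif}(q_j)$ fit every request received so far, and $\sum_jw_j\,\mathsf{mean}(q_j)\le\Lambda\cdot\mathsf{opt}$.*

*Proof.* Put $N=M+\Delta$. Line 2 is the minimization in Lemma 1, with $Z$ the closure of $S$ in $[0,\infty]^k$, with $v_{is}=w_i/M$, and with $\lambda_{is}(a,z)=(N/s)\,\mathbf 1[z_i>a]$.

Let $x^*$ be optimal for the whole instance. By (a), no step increases
$$\sum_j w_j\,\mathsf{mean}(q_j)+\sum_{j,s}\frac{w_j}{M}\cdot\frac Ns\,(x_j^*-q_{js})^+ .$$
Initially this quantity is $(N/M)H_M\cdot\mathsf{opt}$, which proves the cost bound.

By (b), there is a random $z\in Z$ with $\Pr[z_i>y_{is}]\le s/N$ for all $i,s$. Let $U_i$ be the rank of $z_i$ in its own distribution, measured from the top, with ties broken at random. Then $U_i$ is uniform on $[0,1]$, and $z_i>y_{is}$ implies $U_i\le s/N$.

Let $\mathcal G$ be the event that every $U_i$ exceeds $1/N$, so $\Pr[\mathcal G]\ge M/N$. On $\mathcal G$, each $z_i\le y_{i1}$ is finite, so $z\in S$. Moreover,
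$$\Pr[z_i>y_{is}\mid\mathcal G]\ \le\ \frac{\Pr[1/N<U_i\le s/N]}{M/N}\ =\ \frac{s-1}{M}.$$
Given $a\ge0$, apply this with the least $s$ such that $y_{is}\le a$, if there is one. It shows that $\Pr[z_i>a\mid\mathcal G]$ is at most the fraction of entries of $y_i$ above $a$.

So $\mathsf{unif}(y_i)$ stochastically dominates the conditional law of $z_i$. Since $S$ is upward closed, the distributions $\mathsf{unif}(y_i)$ fit $S$. Later increases preserve this. □

The randomized rounding comes from a standard separation argument.

**Observation 1.** *Let $V\subseteq\mathbb R_+^d$ be upward closed and let $m\in\mathbb R^d_+$. Suppose $\inf_{v\in V}w\cdot v\le w\cdot m$ for every strictly positive $w$. Then $m$ is in the closure of $\mathrm{conv}(V)$.*

Indeed, a strictly separating vector would be non-negative, and could be perturbed to be positive.

**Lemma 3.** *There are random non-decreasing functions $\varphi_\sigma:\mathbb R_+^M\to\mathbb R_+$ such that:*

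*(a) whenever $\mathsf{unif}(q_1),\dots,\mathsf{unif}(q_k)$ fit a constraint $S\in\Gamma$ with sorts $\sigma_1,\dots,\sigma_k$, the point $(\varphi_{\sigma_i}(q_i))_i$ is in $S$;*

*(b) $E[\varphi_\sigma(q)]\le\gamma\cdot\mathsf{mean}(q)$ for all $\sigma$ and $q$.*

*Proof.* Let $D$ be the countable set of pairs $(\sigma,q)$ with $q$ rational, and put $m(\sigma,q)=\gamma\cdot\mathsf{mean}(q)$. For finite $Q\subset D$, let $V_Q\subseteq\mathbb R_+^Q$ consist of the functions that satisfy (a) on $Q$. This set is closed and upward closed.

We claim that for positive weights $w$ on $Q$, some $\varphi\in V_Q$ has $w\cdot\varphi\le w\cdot m$. By compactness, it suffices to meet any finitely many of the conditions in (a) while losing a factor arbitrarily close to 1. Make $n$ copies of each $d\in Q$, each of weight $w_d/n$. Request each of the chosen conditions on all corresponding tuples of distinct copies. The distributions $\mathsf{unif}(q)$ solve the basic LP, so this instance has a solution of cost at most $w\cdot m$. Let $\varphi(d)$ be the $\Delta$th smallest value among the copies of $d$. Then $\varphi$ meets the chosen conditions, and $w\cdot\varphi\le\frac{n}{n-\Delta+1}\,w\cdot m$. The claim follows.

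Take finite sets $Q_r$ increasing to $D$. Observation 1 gives a distribution on $V_{Q_r}$ with mean at most $m+1/r$ in each coordinate. Extend its functions by zero, and take a weak subsequential limit in the compact space $[0,\infty]^D$. By lower semicontinuity, the limit satisfies $E[\varphi(d)]\le m(d)$, so $\varphi$ is almost surely finite. Its restriction to each $Q_r$ is almost surely a finite point in the closure of $V_{Q_r}$, and hence is in $V_{Q_r}$.

Finally, define $\varphi_\sigma(q)=\inf\{\varphi(\sigma,q'):q'\ge q\text{ rational}\}$. This is non-decreasing and satisfies (b). It satisfies (a) because raising the $q_i$ preserves fitting and $S$ is closed. □

*Proof of Thm. 1.* If distributions fit $S$, their means form a point of $\mathrm{conv}(S)$. So the deterministic rounding is feasible, and Lemma 2 bounds its cost. For the randomized version, draw $\varphi$ once from Lemma 3. The counters do not depend on $\varphi$, so the expected cost is at most $\gamma\sum_jw_j\,\mathsf{mean}(q_j)\le\Lambda\gamma\cdot\mathsf{opt}$. □

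**Implementation.** In general, Lemma 3 is only an existence statement. Suppose, however, that $\Gamma$ is finite and each constraint has finitely many minimal points. Then Line 2 is a linear program whose size depends only on $\Gamma$. The inputs and outputs of $\varphi$ can be rounded down to the finite set consisting of 0 and the coordinates of the minimal points. Line 3 then becomes a lookup in a finite table.

## 3 Lower Bounds from Non-Convexity and Integrality Gaps

**Theorem 2.** *For every language, $\mathsf{det}(\Gamma)\ge\kappa$ and $\mathsf{rand}(\Gamma)\ge\gamma$.*

*Proof of the deterministic bound.* Let $0<t<\kappa$. There are $S\in\Gamma$ and a finitely supported distribution $\pi$ on $S$ whose mean $m$ has $tm\notin S$. Since $S$ is closed, there is $b\notin S$ with $b_i>tm_i$ for all $i$.

For each position $i$, create a pool of $n$ variables of that position's sort, each of weight $1/b_i$. Call such a variable *low* while its value is at most $b_i$. The adversary selects one low variable from each pool and requests $S$ on them. At least one stops being low. The adversary replaces each such variable by a low one from the same pool, keeps the others, and repeats. It stops when some pool has no low variable.

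If $N\ge n$ variables are then not low, the algorithm has paid at least $N$, and at most $N+\Delta$ variables have appeared in requests. Build a random feasible solution as follows. Draw the values for the first request from $\pi$. For each later request, draw the new variables from $\pi$ conditioned on the values of the retained ones. Replaced variables never return, so this is consistent, and the values in each request have law $\pi$. Thus $\mathsf{opt}\le(N+\Delta)/t$. Let $n\to\infty$ and $t\to\kappa$. □

An oblivious adversary cannot see which variables are low. The next construction overcomes this, in a form general enough for Section 4.

A *process* consists of:

- finitely many *kinds* $j$, each with a sort and a weight $w_j>0$;
- a finite set $\Omega$ of *moves* and a horizon $T\ge1$;
- a *label* $z(j,\omega)\ge0$ for each kind $j$ and each $\omega\in\Omega^T$.

Its *value* is $\mathsf{val}=\sum_jw_jE_\omega[z(j,\omega)]$, with $\omega$ uniform. A *history* at time $t$, where $0\le t<T$, is a tuple $h=(j,\omega_1,\dots,\omega_t)$.

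Consider histories $h_1,\dots,h_k$ at the same time $t$, not necessarily distinct, with the sorts required by $S$. They are *compatible* with $S$ if there are permutations $\tau_1,\dots,\tau_k$ of $\Omega$ such that
$$\big(z(h_i,\tau_i\omega_{t+1},\dots,\tau_i\omega_T)\big)_{i=1}^k\in S\qquad\text{for all }\omega_{t+1},\dots,\omega_T .$$
A *policy* is a function $\varphi$ from histories to $\mathbb R_+$ such that $(\varphi(h_i))_i\in S$ whenever $h_1,\dots,h_k$ are compatible with some $S\in\Gamma$. Its cost is
$$\mathsf{cost}(\varphi)=\sum_jw_j\,E_\omega\Big[\max_{t<T}\varphi(j,\omega_1,\dots,\omega_t)\Big].$$

**Lemma 4.** *Every process has a policy of cost at most $\mathsf{rand}(\Gamma)\cdot\mathsf{val}$.*

*Proof.* The idea is to hide a cheap solution at a random leaf of a large tree. To serve the current requests, the algorithm can treat variables with the same history alike, which amounts to following a policy. It can also tailor its purchases to particular subtrees, but the adversary will probably discard those subtrees. Over many rounds, tailoring saves almost nothing. We now make this precise.

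The functions of cost at most a given bound form a compact set, and each condition on a policy is closed. So it suffices to fix a finite $\Gamma_0\subseteq\Gamma$, a $\rho$-competitive algorithm, and $0<\varepsilon<1$, and to find a policy for $\Gamma_0$ of cost at most $\rho\,\mathsf{val}+\varepsilon$.

**The instance.** Let $K$ and $R$ be large, and take the complete $R$-ary tree of depth $TK$. A *decoration* $f$ assigns a move to each node of depth $K,2K,\dots,TK$, and also a tag in $\mathbb Z_\Delta$ to each leaf. There is a variable $(j,f)$ for every kind and decoration. The variables of kind $j$ have its sort and share the weight $w_j$ equally.

Each leaf $\ell$ defines an assignment $z^\ell$. It gives $(j,f)$ the value $z(j,\omega)$, where $\omega$ lists the moves of $f$ on the path to $\ell$. Every $z^\ell$ costs exactly $\mathsf{val}$.

The adversary draws a uniformly random path $v_0,\dots,v_{TK}$ from the root. In round $u=0,\dots,TK-1$, it issues, in a fixed order, all requests over $\Gamma_0$ that $z^\ell$ satisfies for *every* leaf $\ell$ below $v_u$. The last node of the path shows that $\mathsf{opt}\le\mathsf{val}$.

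Let $X_u$ be the algorithm's solution after round $u$, and let $X$ be its final solution. The expected cost of $X$ is at most $\rho\,\mathsf{val}$.

**Extracting a policy.** Fix a history $h=(j,\omega_1,\dots,\omega_t)$. Let $V_h$ be the set of variables $(j,f)$ whose moves on the path to $v_{tK}$ are $\omega_1,\dots,\omega_t$. For $A\subseteq V_h$, let $|A|$ denote its fraction of $V_h$.

For $tK<u<(t+1)K$, let $Y_u(j,f)$ be the minimum of $X_u$ over the members of $V_h$ that agree with $f$ on the subtree rooted at $v_u$. Define
$$\beta_u(a)=|\{Y_u>a\}|,\qquad \varphi_u(h)=\min\{a\ge0:\beta_u(a)<1/\Delta\}.$$

We claim that $\varphi_u$ meets all policy conditions for $\Gamma_0$ at time $t$. Let $h_1,\dots,h_k$ be compatible with $S$ through $\tau_1,\dots,\tau_k$. Decorate the subtree of $v_u$ uniformly at random. Obtain $f_i$ from this decoration by applying $\tau_i$ to each move and adding $i$ to each tag.

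Each $f_i$ is uniform. By a union bound, there is an outcome in which, for every $i$, some variable of $V_{h_i}$ with restriction $f_i$ has $X_u\le\varphi_u(h_i)$. These $k$ variables are distinct because their tags differ. By compatibility, $S$ was requested on them in round $u$. Hence $(\varphi_u(h_i))_i\in S$, as claimed.

For each $t$, independently choose $u(t)$ uniformly among the $K-1$ rounds with $tK<u<(t+1)K$. Use $\varphi_{u(t)}$ at time $t$. This defines a random policy $\varphi$ for $\Gamma_0$.

**The algorithm pays for the policy.** Fix a history $h$ at time $t$, a level $a\ge0$, and a round $u$ with $tK<u<(t+1)K$. Within $V_h$, put $\alpha_u=|\{X_u>a\}|$ and $A=\{X_{u-1}\le a\}$. Condition on the algorithm's random bits and on $v_{u-1}$. This fixes $A$.

For a uniform member of $V_h$, the restrictions $f^1,\dots,f^R$ of its decoration to the subtrees of the children of $v_{u-1}$ are independent. The functions $D_r=E[\mathbf 1_A\mid f^r]-|A|$ are therefore projections of $\mathbf 1_A$ onto orthogonal subspaces, and $\sum_r\|D_r\|_2^2\le1$.

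If $v_u$ is child $r$, then membership in $\{Y_u>a\}$ depends only on $f^r$. Since $Y_u\le X_u$,
$$\alpha_u-\alpha_{u-1}\ \ge\ |A\cap\{Y_u>a\}|\ \ge\ |A|\,\beta_u(a)-\|D_r\|_2 .$$
The child $r$ is uniform, so $E\|D_r\|_2\le R^{-1/2}$. Also $|A|\ge|\{X\le a\}|$. The left-hand sides sum to at most 1 over the $K-1$ rounds. Thus
$$E\big[\,|\{X\le a\}|\cdot\beta_{u(t)}(a)\,\big]\ \le\ \delta:=\frac1{K-1}+\frac1{\sqrt R}.$$
For $a<\varphi(h)$ we have $\beta_{u(t)}(a)\ge1/\Delta$. Integrating over $a\in[0,B]$, for any fixed $B$, gives
$$E\Big[\operatorname*{avg}_{V_h}\ \big(\min(\varphi(h),B)-X\big)^+\Big]\le B\Delta\delta. \tag{2}$$

A variable with histories $h_0,\dots,h_{T-1}$ along the adversary's path satisfies
$$\max_t\min(\varphi(h_t),B)\ \le\ X+\sum_t\big(\min(\varphi(h_t),B)-X\big)^+ .$$
Sum this over the variables with their weights. The moves of a uniform decoration along any fixed path are uniform, so (2) yields
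$$E\big[\mathsf{cost}(\min(\varphi,B))\big]\le\rho\,\mathsf{val}+TB\Delta\delta\sum_jw_j .$$
Take $B>(\rho\,\mathsf{val}+1)|\Omega|^T/\min_jw_j$. Then take $K$ and $R$ large enough that the last term is at most $\varepsilon$. Some outcome has $\mathsf{cost}(\min(\varphi,B))\le\rho\,\mathsf{val}+\varepsilon$. In that outcome no value of $\varphi$ reaches $B$, since one such value would already cost more. So $\varphi$ is the required policy. □

*Proof of the randomized bound in Thm. 2.* Take any instance and any solution of its basic LP, including a joint distribution for each request. With the supports fixed, the feasible probabilities form a rational polytope. So we may assume, without increasing the value, that all probabilities are multiples of some $1/n$.

Define a process with $T=1$ and $\Omega=\{1,\dots,n\}$, whose kinds are the variables. Let $z(j,\cdot)$ list the values of $\mu_j$ with their multiplicities. The joint distribution for a request is a list of $n$ points of $S$. Its $i$th coordinate is a rearrangement of the list for the $i$th variable. So the variables of each request are compatible with $S$.

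Every policy is therefore a feasible solution of the instance. By Lemma 4, $\mathsf{opt}$ is at most $\mathsf{rand}(\Gamma)$ times the value of the LP solution. □

**Tightness of (1).** Set cover has $\gamma=\kappa=\Delta$, so by [10] it attains both lower bounds. Fractional set cover, with constraints $x_1+\dots+x_k\ge1$ for $k\le\Delta$, has $\gamma=\kappa=1$. Its ratio is at least $H_\Delta$ by the classical argument: start with $\Delta$ variables, and after each request drop the one with the largest expected value. So the factor $\Lambda$ is optimal up to $1+o(1)$.

**Example: randomization can gain a factor $\Omega(\Delta)$.** Take one constraint, "every $x_i\ge1$ and some $x_i\ge\Delta$", whose $\Delta$ positions have different sorts. Its convex hull contains $(2-1/\Delta)\mathbf 1$, so $\mathsf{det}(\Gamma)\ge\kappa>\Delta/2$. A randomized algorithm picks one sort uniformly. It raises requested variables of that sort to $\Delta$ and the other requested variables to 1. Its ratio is less than 2.

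## 4 Exact Ratios for Constraints with 0/1 Hulls

Let $P(S)=\mathrm{conv}(S\cap\{0,1\}^k)$, which is upward closed within the unit cube. Say that $S$ has a **0/1 hull** if every point of $S$ dominates a point of $P(S)$. Equivalently, $\min(z,\mathbf 1)\in P(S)$ for all $z\in S$. Examples include all monotone constraints on 0/1 variables, fractional set cover and multicover, and $\sum_i x_i^r\ge1$ for $r\ge1$.

A family $g$ of non-decreasing functions $g_\sigma:[0,1]\to\mathbb R_+$, one per sort, is *admissible* if
$$(g_{\sigma_1}(p_1),\dots,g_{\sigma_k}(p_k))\in S$$
for every $S\in\Gamma$, with sorts $\sigma_1,\dots,\sigma_k$, and every $p\in P(S)$. For a single function $g$, put
$$J(g)=g(1)+\int_0^1\frac{g(p)}{p^2}\,dp=\int_0^\infty\frac{da}{\theta(a)},\qquad\text{where }\ \theta(a)=\inf\{p:g(p)>a\}. \tag{3}$$
Here $\inf\emptyset=\infty$, and the identity is Fubini's theorem. If $J(g)$ is finite, then $g(0)=0$ and $\theta(a)>0$ for all $a>0$. By a union bound, $g(p)=\mathbf 1[p\ge1/\Delta]$ is always admissible. It has $J(g)=\Delta$.

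**Theorem 3.** *Suppose every constraint of $\Gamma$ has a 0/1 hull. Then*
$$\mathsf{rand}(\Gamma)=\sup_\nu\ \inf_{g\text{ admissible}}\ \sum_\sigma\nu_\sigma J(g_\sigma),$$
*where $\nu$ ranges over the strictly positive probability vectors on the sorts. If there is one sort, then $\mathsf{det}(\Gamma)=\mathsf{rand}(\Gamma)=\min_gJ(g)$.*

To see where $J$ comes from, think of $p$ as the current probability that the optimum uses a given variable. If $p$ starts at a tiny $p_0$ and follows a fair random walk, it reaches level $p$ with probability $p_0/p$. Paying $g$ of the highest level reached then costs about $p_0J(g)$.

*Proof of the upper bound.* Fix $\varepsilon>0$ and an admissible $g$ with every $J(g_\sigma)$ finite. Write $g_i$ and $\theta_i$ for the functions belonging to the sort of variable $i$.

> **greedy algorithm for 0/1 hulls** (alg. 2)
>
> 1. Start with $x=\mathbf 0$.
> 2. Given a request $S$, say on variables $1,\dots,k$, raise them to a point $y\ge(x_1,\dots,x_k)$ that minimizes
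> $$\max_{p\in P(S)}\ \sum_{i=1}^k w_i\int_{x_i}^{y_i}\Big(1-\frac{(1+\varepsilon)p_i}{\theta_i(a)}\Big)\,da .$$

Apply Lemma 1 with $Z=P(S)$. The mean $\bar p\in P(S)$ of the distribution in part (b) satisfies $(1+\varepsilon)\bar p_i\le\theta_i(a)$ for all $a>y_i$. If some $a$ had $y_i<a<g_i(\bar p_i)$, then $0<\theta_i(a)\le\bar p_i$, a contradiction. So $y_i\ge g_i(\bar p_i)$ for all $i$, and $y\in S$ by admissibility.

Let $x^*$ be optimal. By part (a), applied at $p=\min(x^*,\mathbf 1)$, no step increases
$$w\cdot x+(1+\varepsilon)\sum_jw_j\min(x_j^*,1)\int_{x_j}^\infty\frac{da}{\theta_j(a)} .$$
The final cost is therefore at most $(1+\varepsilon)\sum_jw_jx_j^*J(g_j)$. With one sort, this gives $\mathsf{det}(\Gamma)\le\inf_gJ(g)$.

With several sorts, apply Observation 1 to the upward closure of the finite vectors $(J(g_\sigma))_\sigma$. It gives a random admissible $g$ for which each $E[J(g_\sigma)]$ is at most the stated supremum plus $\varepsilon$. Draw this $g$ once and run Alg. 2. □

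*Proof of the lower bound.* Let $\rho=\mathsf{rand}(\Gamma)$ and fix $\nu$. We construct an admissible $g$ with $\sum_\sigma\nu_\sigma J(g_\sigma)\le\rho$. With one sort, this also shows that the minimum is attained.

We need a fair random walk that many variables can follow together without violating any constraint that they currently fit. Moran's model from population genetics [15] has this property.

**The process.** Fix $n\ge2$ and a large $L$, and put $T=L^2$. A *population* is a vector in $\{0,1\}^n$, and its *count* is its number of ones. A move is a pair $(a,b)\in\{1,\dots,n\}^2$. It overwrites entry $b$ with entry $a$.

There is a kind $(\sigma,j)$, of sort $\sigma$ and weight $\nu_\sigma$, for each sort and each start time $0\le j<T$. Its population is $(1,0,\dots,0)$ through time $j$, after which the moves $\omega_{j+1},\dots,\omega_T$ act on it. Its label is the bit copied by the last move. Call its histories at times $t\ge j$ *awake*.

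After the start time, the count is a lazy symmetric walk that begins at 1 and is absorbed at 0 and $n$. Each label has mean $1/n$, so $\mathsf{val}=T/n$. Lemma 4 gives a policy $\varphi$ of cost at most $\rho T/n$.

**From the policy to functions of the count.** Let $P_n(S)$ be the set of sums of $n$ points of $S\cap\{0,1\}^k$. It is upward closed in $\{0,\dots,n\}^k$.

Consider awake histories at a common time, with the sorts of $S$, whose counts form a vector $y^1+\dots+y^n\in P_n(S)$. We show that they are compatible with $S$. Choose permutations $\pi_i$ such that population $i$ has the bit $y^a_i$ in entry $\pi_i(a)$. Put $\tau_i(a,b)=(\pi_i(a),\pi_i(b))$. Under these coupled moves, each step replaces one of the $n$ points $y^b$ by another, $y^a$. All the points stay in $S$, and the final labels form one of them.

For $n\le t<T$ and $0\le m\le n$, define
$$g_{t,\sigma}(m)=\min\{\varphi(h):h\text{ is awake at time }t,\text{ has sort }\sigma,\text{ and has count at least }m\}.$$
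The set is non-empty, since kind $(\sigma,0)$ can have count $n$ at time $t$. For each $t$, these functions are non-decreasing and map $P_n(S)$ into $S$ for every $S\in\Gamma$. Call such a family *$n$-admissible*.

**Charging each variable at its peak.** Let $C$ be the largest count in the first $L$ steps of the walk, and let $s^*\in\{0,\dots,L\}$ be the first step at which it occurs. For $n\le j<T-L$, kind $(\sigma,j)$ contributes at least $\nu_\sigma E[g_{j+s^*,\sigma}(C)]$ to the cost of $\varphi$. The law of $(s^*,C)$ does not depend on $j$. Summing over $j$ and grouping by $t=j+s^*$ gives
$$\sum_{t=n+L}^{T-L-1}\ \sum_\sigma\nu_\sigma E[g_{t,\sigma}(C)]\ \le\ \rho T/n .$$
So for some $t$ the inner sum is at most $(1+o(1))\rho/n$, as $L\to\infty$.

In the same limit, $\Pr[C\ge m]\to1/m$ for $1\le m\le n$. In particular, the selected functions stay bounded. A subsequence converges to an $n$-admissible family $g^n$ with
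$$\sum_\sigma\nu_\sigma\Big[g^n_\sigma(n)+\sum_{m=1}^{n-1}\frac{n}{m(m+1)}\,g^n_\sigma(m)\Big]\le\rho. \tag{4}$$

**Letting $n$ grow.** Put $G^n_\sigma(p)=g^n_\sigma(\lfloor np\rfloor)$. The bracket in (4) equals $G^n_\sigma(1)+\int_{1/n}^1G^n_\sigma(p)p^{-2}\,dp$. These functions are non-decreasing and bounded by $\rho/\nu_\sigma$. By Helly's selection theorem, a subsequence converges pointwise to a family $G$. By Fatou's lemma, $\sum_\sigma\nu_\sigma J(G_\sigma)\le\rho$.

Define $g_\sigma(p)=\lim_{\eta\downarrow0}G_\sigma(\min(p+\eta,1))$, so that $J(g_\sigma)=J(G_\sigma)$. Every $p\in P(S)$ is a limit of points in $P_n(S)/n$. For fixed $\eta>0$ and large $n$, it follows that $\big(G^n_{\sigma_i}(\min(p_i+\eta,1))\big)_i\in S$. Let $n\to\infty$ and then $\eta\to0$. Since $S$ is closed, $g$ is admissible. □

**Corollary 1.** *Online weighted vertex cover in $k$-uniform hypergraphs, with edges arriving online, has randomized ratio exactly $k$. This holds even if the hypergraph is $k$-partite and the parts are known in advance.*

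*Proof.* The upper bound is from [10]. For the lower bound, use the constraint $\max_ix_i\ge1$ with $k$ different sorts, and take $\nu$ uniform. Let $g$ be admissible with each $J(g_i)$ finite, and put $t_i=\inf\{p:g_i(p)\ge1\}$.

If $\sum_it_i>1$, there is a probability vector $p$ with each $p_i<t_i$ or $p_i=0$. Then every $g_i(p_i)<1$, contradicting admissibility. So $\sum_it_i\le1$, and $\frac1k\sum_iJ(g_i)\ge\frac1k\sum_i1/t_i\ge k$. □

For comparison, the $k$-partite problem with $k\ge2$ has integrality gap at most $k/2$ [13].

## 5 When Can the Ratio Δ Be Beaten?

In this section $\Gamma$ has one sort and 0/1 hulls. Call a constraint *full* if it has arity $\Delta$ and contains all $\Delta$ unit vectors. Let $W^\circ\subseteq[0,1)^\Delta$ be the set of points that violate some full constraint of $\Gamma$ in some order of their coordinates. Let $W$ be its closure. Both sets are symmetric and downward closed.

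**Theorem 4.** *Let $\Gamma$ have one sort and 0/1 hulls. If some distribution on $W$ has all its marginals uniform on $[0,1]$, then $\mathsf{rand}(\Gamma)=\Delta$. Otherwise $\mathsf{det}(\Gamma)<\Delta$.*

*Proof.* **Case 1.** Suppose a random $U\in W$ has uniform marginals. Let $g$ be admissible with $J(g)$ finite, and let $\theta$ be as in (3).

Every $a\in W^\circ$ has $\sum_i\theta(a_i)\le1$. Otherwise there is a probability vector $p$ with each $p_i<\theta(a_i)$ or $p_i=0$, so that $g(p_i)\le a_i$ for all $i$. Every probability vector lies in $P(S)$ for every full $S$, so this contradicts admissibility.

For $0<\eta<1$, the point $(1-\eta)U$ is in $W^\circ$. Hence $\sum_i1/\theta((1-\eta)U_i)\ge\Delta^2$. Taking expectations and using (3) gives $J(g)\ge(1-\eta)\Delta$. By Thm. 3, $\mathsf{rand}(\Gamma)=\Delta$.

**Case 2.** Suppose there is no such $U$. We first find a continuous, non-decreasing $\psi:[0,1]\to\mathbb R$ with
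$$\int_0^1\psi>0\qquad\text{and}\qquad\sum_i\psi(a_i)\le0\ \text{ for all }a\in W. \tag{5}$$
If $W$ is empty, take $\psi=1$. Otherwise, average the $\Delta$ marginals of each distribution on $W$. These averages form a convex, weakly compact set. It does not contain the uniform distribution, since randomly permuting coordinates would then produce $U$. A separating continuous function, shifted by a constant, satisfies (5). Replace it by its running maximum $\max_{b\le a}\psi(b)$. This preserves (5) because $W$ is downward closed.

Put $\theta=1/\Delta+\varepsilon\psi$. For small $\varepsilon>0$ we have $0<\theta\le1/(\Delta-1)$ and $\int_0^1da/\theta(a)<\Delta$. Let $g(p)$ be the length of the interval $\{a\in[0,1]:\theta(a)\le p\}$. Then $J(g)=\int_0^1da/\theta(a)<\Delta$. By Thm. 3, it remains to show that $g$ is admissible. Let $p\in P(S)$.

Suppose $S$ is full and $(g(p_i))_i\notin S$. Since $S$ is closed, some $a\notin S$ has $a_i>g(p_i)$ for all $i$. Then $\sum_i\theta(a_i)>\sum_ip_i\ge1$, contradicting (5).

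Suppose $S$ is not full. Let $b_i=\mathbf 1[p_i\ge1/(\Delta-1)]$, so $g(p_i)\ge b_i$. If $b\notin S$, extend $b$ to a maximal 0/1 vector outside $S$, and let $I$ be its set of zeros. Since $S$ is not full, $|I|\le\Delta-1$. Every 0/1 point of $S$ has a one in $I$, so $\sum_{i\in I}p_i\ge1$. Then $b_i=1$ for some $i\in I$, a contradiction. □

**Example: economies of scale.** Concave costs move fractional set cover towards integral set cover. The ratio reaches $\Delta$ at a finite degree of concavity.

**Corollary 2.** *Let $r\ge1$. Consider online fractional set cover with at most $\Delta$ variables per constraint and cost $\sum_jw_jy_j^{1/r}$. The optimal ratio, deterministic or randomized, equals $\Delta$ if $r\ge\Delta-1$, and is smaller otherwise.*

*Proof.* Substitute $x_j=y_j^{1/r}$. The cost becomes linear, and $W=\{x\ge\mathbf 0:\sum_ix_i^r\le1\}$. If a random $U\in W$ has uniform marginals, taking expectations gives $\Delta/(r+1)\le1$.

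Conversely, let $V$ have the Dirichlet distribution with all $\Delta$ parameters equal to $\alpha=1/(\Delta-1)$. Each $V_i$ has law $\mathrm{Beta}(\alpha,1)$, so $U_i=V_i^\alpha$ is uniform. For $r\ge\Delta-1$, we have $\sum_iU_i^r\le\sum_iV_i=1$. □

The case $\Delta=2$, $r=1$ recovers the ratio 2 of Tang and Zhang [19].

## 6 Exact Ratios for Submodular Cost

Now each instance specifies, in advance, a continuous, non-decreasing, submodular cost $c$ that is unbounded in each variable and has $c(\mathbf 0)=0$. We use the following result of [10, Thm. 1 and Cor. 1]: for such costs, if every request depends on at most $k$ variables, a deterministic online algorithm is $k$-competitive.

A set $I$ of positions *certifies* $b\notin S$ if every $z\in S$ has $z_i>b_i$ for some $i\in I$. The **width** of $\Gamma$ is the least $k$ such that every violation of every $S\in\Gamma$ has a certificate of size at most $k$. As the first paragraph of the next proof shows, it is also the least $k$ such that each $S\in\Gamma$ is an intersection of constraints on at most $k$ variables.

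**Theorem 5.** *For every language, with submodular costs as above, the optimal deterministic and randomized ratios both equal the width. The lower bound needs only separable, piecewise-linear costs.*

*Proof.* Let $k$ be the width. Replace each request $S$ by the closures of its projections onto all sets of at most $k$ positions. These together are equivalent to $S$. Indeed, if $b\notin S$, then $b+\eta\mathbf 1\notin S$ for some $\eta>0$, and a certificate for that point keeps $b$ out of the corresponding closure. So [10] gives ratio $k$.

For the lower bound, choose $S$ and $b\notin S$ whose smallest certificate has size $k$. Choose $\eta>0$ with $b+\eta\mathbf 1\notin S$, and a certificate $I$ of size at most $k$ for that point. Then $I$ also certifies $b$, so $|I|=k$ and no proper subset of $I$ certifies $b$. Thus for each $i\in I$ there is $z^i\in S$ with $z^i_l\le b_l$ for all $l\in I\setminus\{i\}$. Let $B$ exceed all coordinates of $b$ and of the $z^i$.

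We simulate the $k$-partite problem of Corollary 1, with parts indexed by $I$. A vertex $j$ in part $i$ becomes a variable of position $i$'s sort, with cost
$$w_j\min\{1,(x_j-b_i)^+/\eta\}+\delta x_j .$$
Each position outside $I$ gets one extra variable, with cost $\delta$ per unit. Each hyperedge becomes a request of $S$ on its vertices and the extra variables.

Select vertex $j$ of part $i$ as soon as $x_j>b_i+\eta$. By the choice of $I$, the selected vertices form a cover. Its weight is at most $c(x)$.

Conversely, given any cover, assign $B$ to its vertices and to the extra variables, and assign $b_i$ to the other vertices of part $i$. The values in each request dominate some $z^i$, so this is feasible. With $n$ variables, its cost exceeds the weight of the cover by at most $\delta Bn$. We can make this an arbitrarily small fraction of the smallest vertex weight. So a ratio below $k$ would contradict Corollary 1. □

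Thus, with submodular cost, $\Delta$ can be beaten only if every constraint decomposes into constraints on fewer than $\Delta$ variables. A similar width parameter governs deterministic non-linear paging [3].

## 7 Relation to Dictatorship Tests and Posterior Matching

**Dictatorship tests.** Raghavendra [16], and Kumar et al. [11] for monotone constraints, turn solutions of a relaxation into product instances in which each coordinate gives a cheap solution. The instance in Lemma 4 has this form, with leaves as coordinates. Offline, an invariance principle and a reduction from Unique Games prevent the algorithm from exploiting particular coordinates. Online, discarding coordinates at random has the same effect, and a variance estimate suffices.

Doron-Arad and Naor [4] use a randomly shrinking family of candidate solutions for set cover. Lemma 4 combines the two devices so that the ratio is preserved exactly, for every language, while the LP solution evolves over time. Lemma 3 follows the known idea of rounding by identifying variables with equal relaxed values [17, 11]. Its random functions resemble the symmetric fractional polymorphisms used to analyze the basic LP [20].

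**Posterior matching.** Kesselheim et al. [8] obtain online bounds, mainly for fractional problems, by tracking the conditional expectation of the optimum and applying Doob's maximal inequality. The counters of Alg. 1 can be read as quantiles of such a posterior, although the algorithm uses no prior. Discarding probabilities of order $1/\Delta$, as in Lemma 2, also appears in [8].

The mean alone is enough for a bound of order $\kappa\log\Delta$, which is essentially what [6] gives when applied to the convex hulls. The example in Section 3 shows that scaling the mean can be worse than the best randomized algorithm by a factor $\Omega(\Delta)$. The functional $J$ is the bound that Doob's inequality suggests, and Thm. 3 shows that for 0/1 hulls it is exact.

The lower bound in Thm. 3 relies on a distribution over $\{0,1\}$ being a single number, so that one random walk is extremal for every threshold at once. With more labels we know of no such walk. Finding the exact ratio for general languages with linear costs remains open.
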